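# The Cooldown Cost of the Stochastic Heavy Ball Method under Anisotropic Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Liu, Wang and Zhang (2024) proved that stochastic heavy ball with constant momentum and step decay attains nearly minimax variance on quadratics after $\tilde O(\sqrt\kappa)$ iterations. We determine how far this iteration count can be lowered by any learning rate schedule. With their momentum, reducing the bias by a factor $\delta$ at nearly minimax variance takes $\frac12\sqrt\kappa\ln\frac1\delta+(\frac34+o(1))\sqrt\kappa\ln\kappa$ iterations, provided $\ln\frac1\delta$ is polylogarithmic in $\kappa$. If $\frac34$ is replaced by a smaller constant, every schedule loses a power of $\kappa$ in the variance, and we find the exact exponent. Below this threshold, raising the learning rate at the end of training beats every decreasing schedule by a polynomial factor. For constant $\delta$, the PyTorch form of momentum has threshold $\frac14$ instead. Retuning the momentum does not remove the obstruction: with learning rates at most $4/L$, the iteration complexity is $\Theta\big(\sqrt{\kappa\ln(1/\delta)\ln(\kappa/\delta)}\big)$.

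## 1 Introduction

Large-batch training has two costs, the number of samples and the number of sequential iterations. Heavy-ball momentum (Polyak, 1964) is meant to lower the second without raising the first. For a quadratic with condition number $\kappa$, Pan et al. (2024) showed that stochastic heavy ball (SHB) does this up to logarithms. They fix the momentum
$$\beta_\kappa=(1-1/\sqrt\kappa)^2$$
and decay the learning rate in stages. The bias then decreases at an accelerated rate, and the variance after $T$ iterations is within $O(\ln^4T)$ of the minimax rate.

Their theorem requires $T\gtrsim\sqrt\kappa\ln^3\kappa$, although the noiseless method already halves the error in $O(\sqrt\kappa)$ iterations. The requirement enters through bounds on products of $2\times2$ matrices, so it could be an artifact of the proof or of step decay. *How many extra iterations does SHB need to reach nearly minimax variance, and what happens if it is given fewer?*

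We answer both questions for arbitrary nonnegative schedules. With momentum $\beta$ and bias target $\delta$, the answer is governed by the quantity $\kappa^{3/2}\beta^T/\delta$.

### 1.1 Our Contributions

1. We prove a non-asymptotic lower bound on the variance of SHB for every constant momentum, horizon and nonnegative schedule. The schedule may contain warm-up, restarts and arbitrarily long steps.
2. We construct schedules that match the bound up to logarithms. This locates the sharp iteration threshold for $\beta_\kappa$ and the exact exponents below it. It also gives polynomial separations between monotone and non-monotone schedules, and between the two common implementations of momentum.
3. For bounded learning rates, we optimize over the constant momentum as well. In particular, finishing in $O(\sqrt\kappa)$ iterations costs $\Omega(\kappa)$ times the minimax number of samples.

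## 2 Related Work

**SGD + learning rate schedules:** Ge et al. (2019) proved that step decay is minimax up to a logarithm for least squares. Pan, Ye and Zhang (2022) and Wu et al. (2022) gave spectrum-dependent refinements and lower bounds for step decay. These results do not involve momentum.

**SHB + constant learning rates:** Kidambi et al. (2018) and Morwani et al. (2026) proved lower bounds caused by multiplicative noise at small batch sizes. Mohammadi et al. (2021) studied steady-state noise amplification. Suvorikova et al. (2026) found that averaged heavy ball with Polyak's tuning has relative excess variance $\Theta(\kappa^{3/2}/T)$ in the stiffest direction. These bounds concern fixed parameters and do not cover learning rate decay.

**SHB + learning rate schedules:** The closest work is Pan et al. (2024). Zhang et al. (2024) extended it to high dimensions, assuming $(1-\beta)T\gtrsim\ln^2T$. Dang et al. (2024) analyzed a multistage method that also changes the momentum, under a different noise model. Ma and Zhang (2026) proved a lower bound over heavy-ball schedules for noiseless smooth convex functions. We know of no earlier lower bound showing that $(1-\beta)T$ must grow with $\kappa$ for every schedule to reach nearly minimax variance.

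**Implementations and techniques:** Goyal et al. (2017) and Defazio (2020) observed that different forms of momentum react differently to a change of learning rate. Everett and Qiu (2026) shorten the momentum memory during rapid decay. We use the oscillator picture of momentum (Qian, 1999), the recursion of a loaded string (Gantmacher and Krein, 2002), and the Liouville–Green transformation (Olver, 1974). Bounding a resolvent through Boole's identity is an idea from localization theory (Aizenman and Warzel, 2015).

## 3 Main Theory

### 3.1 Problem Setup

Let $f(\mathbf w)=f_*+\frac12(\mathbf w-\mathbf w_*)^\top\mathbf H(\mathbf w-\mathbf w_*)$ on $\mathbb R^d$. The spectrum of $\mathbf H$ lies in $[\mu,L]$, and $\kappa=L/\mu\ge4$. A minibatch of size $M$ returns $\mathbf g_t=\nabla f(\mathbf w_t)-\mathbf n_t$. The noise model is that of Pan et al. (2024).

**Assumption 1.** The $\mathbf n_t$ are pairwise independent and centered, with $\mathbb E[\mathbf n_t\mathbf n_t^\top]\preceq\sigma^2\mathbf H/M$.

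A *schedule* is any deterministic sequence $\eta_0,\dots,\eta_{T-1}\ge0$. Fix $\beta\in(0,1)$, a deterministic $\mathbf w_0$, and $\mathbf v_0=\mathbf 0$. The learning rate can be placed inside or outside the momentum buffer:
$$\mathbf v_{t+1}=\beta\mathbf v_t+\eta_t\mathbf g_t,\qquad \mathbf w_{t+1}=\mathbf w_t-\mathbf v_{t+1},\tag{In}$$
$$\mathbf v_{t+1}=\beta\mathbf v_t+\mathbf g_t,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\mathbf v_{t+1}.\tag{Out}$$
Pan et al. analyze (In), and PyTorch implements (Out). Throughout, $\varepsilon=\ln(1/\beta)$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

We count time backwards and write $h_k=\eta_{T-k}$. Define polynomials in $\lambda$ by $P_0=1$, $G_0=D_0=0$, $P_k=P_{k-1}-D_k$, and
$$\text{(In): }\ G_k=\beta G_{k-1}+P_{k-1},\ \ D_k=\lambda h_kG_k;\qquad\text{(Out): }\ D_k=\beta D_{k-1}+\lambda h_kP_{k-1}.\tag{3.1}$$
Put $V(\lambda)=\sum_{k=1}^TD_k(\lambda)^2$ and
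$$B=\max_{\lambda\in[\mu,L]}P_T(\lambda)^2,\qquad V=\max_{\lambda\in[\mu,L]}V(\lambda),\qquad A=TV.$$
Lemma 1 in Appendix A shows that
$$\mathbb E f(\mathbf w_T)-f_*\le B\,\big(f(\mathbf w_0)-f_*\big)+A\cdot\frac{d\sigma^2}{2MT}.\tag{3.2}$$
It also shows that one Gaussian instance attains this bound, up to a factor $2$ in the last term. Since $d\sigma^2/(2MT)$ is the minimax rate, we call $A$ the *sample overhead*.

### 3.2 Suboptimality of Short Cooldowns

**Theorem 1.** *Let $\beta\in(0,1)$, $T\ge1$, $0<\delta\le1/4$, and*
$$X=\kappa^{3/2}\min\{1,\beta^T/\delta\}.$$
*Every schedule with $B\le\delta$ satisfies $A\gtrsim1$ and the following bounds.*

- *(a) For* (In), *$A\gtrsim\max\{X^{1/2},\,X/T\}$.*
- *(b) For* (In) *with a nonincreasing schedule, $A\gtrsim X^{2/3}$.*
- *(c) For* (Out), *$A\gtrsim\sqrt\kappa\,\beta^T$.*

The following heuristic explains the factor $\kappa^{3/2}$. A learning rate large enough to move the flattest direction leaves about $\kappa$ times the minimax error in the stiffest directions. Those directions oscillate, and slowly lowering the learning rate by a factor $\kappa$ enlarges their squared amplitude by $\sqrt\kappa$. Friction removes only a factor $\beta$ per iteration.

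An arbitrary schedule need not vary slowly, and it could try to cancel the oscillations by resonance. The proof, in Appendix B, rules this out in two steps. First, the reciprocal of each noise weight is expressed through the resolvent of a tridiagonal matrix. A resolvent cannot be large on most of an interval, so the noise weight cannot be small on most of $[L/2,L]$. Second, a Riccati inequality sums these bounds in terms of the total learning rate, which the bias target forces to be large.

### 3.3 Acceleration with Optimal Cooldowns

The matching schedules have a constant phase of length $T_0$ followed by a cooldown of length $K=T-T_0$. Let $\bar\eta=\frac2L\min\{1,\kappa(1-\sqrt\beta)^2\}$ and
$$\eta_t=\bar\eta\quad(t\le T_0),\qquad \eta_t=\bar\eta\,e^{-r(t-T_0)}\,\frac{1+k_0/(T-t)}{1+k_0/K}\quad(T_0\le t<T).\tag{3.3}$$
For $k_0=0$ this is exponential decay. For $k_0>0$ the extra factor raises the learning rate near the end. Write $h_*=L\bar\eta e^{-rK}$.

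**Theorem 2.** *Let $\frac12\le\beta<1$, $K\ge\max\{2/\varepsilon,\ln\kappa\}$ and $X_K=\kappa^{3/2}\beta^K$.*

- *(a) For* (In), *take $r=2\varepsilon/3$. Take $k_0=\min\{h_*^{-1/4}\varepsilon^{-1/2},\,1/(2h_*)\}$ if $h_*\ge\varepsilon^2$, and $k_0=0$ otherwise. Then $V\lesssim K\varepsilon^2(1+X_K^{1/2}+\varepsilon X_K)$.*
- *(b) For* (In), *take $r=2\varepsilon/3$ and $k_0=0$. Then $V\lesssim K\varepsilon^2(1+X_K^{2/3})$.*
- *(c) For* (Out), *take $r=\max\{2\varepsilon,(\ln\kappa)/K\}$ and $k_0=0$. Then $V\lesssim Kr^2(1+\sqrt\kappa\,\beta^K)$.*

*In all three cases $\eta_t\le2/L$. Moreover $B\lesssim\beta^{T_0}$ if $\beta\ge\beta_\kappa$, and $B\lesssim e^{-T_0/(\kappa\varepsilon)}$ otherwise.*

Schedule (b) simply multiplies the learning rate by $\beta^{2/3}$ at each step of the cooldown. Together, the two theorems determine the optimal exponents for the momentum of Pan et al.

**Corollary 3.** *Let $\beta=\beta_\kappa$, fix $\tau>0$, and let $\delta\le1/4$ satisfy $\ln(1/\delta)\le(\ln\kappa)^{O(1)}$. Set*
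$$T=\left\lceil\tfrac12\sqrt\kappa\ln(1/\delta)+\tau\sqrt\kappa\ln\kappa\right\rceil.$$
*As $\kappa\to\infty$, the least overhead subject to $B\le\delta$ is $\kappa^{e(\tau)}$ up to polylogarithmic factors, with $e(\tau)$ as follows.*

| Method and schedules | Exponent $e(\tau)$ | Nearly minimax if and only if |
|---|---|---|
| (In), nonincreasing | $\max\{1-\frac43\tau,\,0\}$ | $\tau\ge\frac34$ |
| (In), arbitrary | $\max\{1-2\tau,\,\frac34-\tau,\,0\}$ | $\tau\ge\frac34$ |
| (Out), arbitrary, $\delta$ constant | $\max\{\frac12-2\tau,\,0\}$ | $\tau\ge\frac14$ |

For constant $\delta$, the requirement $T\gtrsim\sqrt\kappa\ln^3\kappa$ can therefore be lowered to $(\frac34+o(1))\sqrt\kappa\ln\kappa$ by changing the schedule, and no further.

A smaller momentum shortens the cooldown but slows the decay of the bias. The next result balances the two effects. Its cap $4/L$ includes every stable constant learning rate.

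**Corollary 4.** *Consider* (In) *with $\eta_t\le4/L$, $\delta\le1/4$, and $\kappa$ above an absolute constant. Let $T_*=\sqrt{\kappa\ln(1/\delta)\ln(\kappa/\delta)}$.*

- *(a) For every $\beta\in(0,1)$, if $B\le\delta$ and $A\le\sqrt\kappa$, then $T\gtrsim T_*$.*
- *(b) Some $\beta$ and some nonincreasing schedule achieve $B\le\delta$ and $A\lesssim\ln^2(\kappa/\delta)$ with $T\lesssim T_*$.*
- *(c) For every $C$ there is $c>0$ such that, for every $\beta\in(0,1)$, the conditions $T\le C\sqrt\kappa$ and $B\le1/4$ imply $A\ge c\kappa$.*

Theorem 2 and both corollaries are proved in Appendix C.

## 4 Conclusion

SHB with constant momentum needs a cooldown whose length grows with $\ln\kappa$, and cutting it short by a constant fraction costs a power of $\kappa$ in samples. We identified the threshold, the exponents and schedules that attain them.

The overhead is determined only up to logarithms, and for (Out) we prove sharpness only at constant $\delta$. The lower bounds do not cover iterate averaging, time-varying momentum, or negative or data-dependent learning rates. Removing the learning rate cap from Corollary 4 remains open.

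## Appendix A. Proof for Section 3.1: Bias–Variance Decomposition

In all proofs we rescale so that $L=1$ and $\mu=1/\kappa$.

**Lemma 1.** *Inequality (3.2) holds. For $d\ge6$ and any initial gap, there is an instance with extreme eigenvalues $\mu,L$ whose excess risk is at least $B(f(\mathbf w_0)-f_*)+Ad\sigma^2/(4MT)$.*

*Proof.* Let $x_t,v_t,n_t$ be the coordinates of $\mathbf w_t-\mathbf w_*,\mathbf v_t,\mathbf n_t$ along a unit eigenvector with eigenvalue $\lambda$. Put $R_k=G_k$ for (In) and $R_k=D_k/\lambda$ for (Out). Substituting one update at a time and using (3.1) gives
$$x_T=P_kx_{T-k}-\beta R_kv_{T-k}+\lambda^{-1}\sum_{j\le k}D_jn_{T-j}.$$
Take $k=T$. By Assumption 1,
$$\mathbb E\,\tfrac\lambda2x_T^2\le P_T(\lambda)^2\,\tfrac\lambda2x_0^2+\tfrac{\sigma^2}{2M}V(\lambda),$$
with equality for independent noise $\mathcal N(0,\sigma^2\mathbf H/M)$. Summing over coordinates gives (3.2).

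For the converse, let $\lambda_B,\lambda_V$ attain $B,V$. Take $\mathbf H=\operatorname{diag}(L,\mu,\lambda_B,\lambda_V,\dots,\lambda_V)$ and put the initial error in the third coordinate. ∎

Both forms of SHB fit one recursion. With $Y_k=\beta^{-k}R_k$,
$$Y_k=Y_{k-1}+\ell_kP_{k-1},\qquad P_k=P_{k-1}-\lambda m_kY_k,\qquad Y_0=0,\quad P_0=1.\tag{A.1}$$
Here $(\ell_k,m_k)=(\beta^{-k},h_k\beta^k)$ for (In), and $(\ell_k,m_k)=(h_k\beta^{-k},\beta^k)$ for (Out). In particular $D_k=\lambda m_kY_k$. For arbitrary positive $\ell_k,m_k$, define
$$y_k=\sum_{j\le k}\ell_j,\qquad s_k=m_ky_k,\qquad S_k=\sum_{j\le k}s_j.$$

**Lemma 2.** *Let $\lambda\ge0$.*

- *(i) If $\lambda S_{k-1}\le1$, then $(1-\lambda S_{k-1})y_k\le Y_k(\lambda)\le y_k$ and $1-\lambda S_k\le P_k(\lambda)\le1$.*
- *(ii) The polynomials $P_k(-\lambda)$ and $Y_k(-\lambda)$ have nonnegative coefficients, and*
$$|P_k(\lambda)|\le P_k(-\lambda)\le\prod_{j\le k}(1+\lambda s_j),\qquad |Y_k(\lambda)|\le Y_k(-\lambda)\le y_kP_{k-1}(-\lambda).$$

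*Proof.* Both parts follow by induction from (A.1) and $Y_k=\sum_{j\le k}\ell_jP_{j-1}$. For (ii), use that $P_k(-\lambda)$ is nondecreasing in $k$. ∎

## Appendix B. Proof for Section 3.2: Suboptimality of Short Cooldowns

### B.1 Noise Weights Cannot Be Small on an Interval

Let $I=[\frac12,1]$, $p_k=P_k(-1)$, $u_k=Y_k(-1)$, and
$$\nu_k=\frac{p_{k-1}}{u_k}-\frac1{y_k}.$$

**Lemma 3.** *Let $\ell_k,m_k>0$ be arbitrary, with $S_T\ge\frac12$. Let $a$ be the first index with $S_a\ge\frac12$, and let $N=\sum_{j\le a}s_jy_j$. Then $\nu_k>0$ for $k\ge2$, and*
$$\int_IY_k^2\,d\lambda\gtrsim\frac N{\nu_k}\quad(a<k\le T),\qquad\int_IP_T^2\,d\lambda\gtrsim\frac N{y_T}.$$

*Proof.* Give $\mathbb R^{k-1}$ the inner product $\langle\mathbf x,\mathbf x'\rangle=\sum_jm_jx_jx'_j$. With the convention $x_0=x_k=0$, define
$$(J\mathbf x)_j=\frac1{m_j}\left(\frac{x_j-x_{j-1}}{\ell_j}-\frac{x_{j+1}-x_j}{\ell_{j+1}}\right).$$
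This operator is self-adjoint. It is positive definite because $\langle J\mathbf x,\mathbf x\rangle=\sum_{j\le k}(x_j-x_{j-1})^2/\ell_j$. By (A.1), the vector $\mathbf Y(\lambda)=(Y_1,\dots,Y_{k-1})$ satisfies
$$(J-\lambda)\mathbf Y(\lambda)=Y_k(\lambda)\,\mathbf e,\qquad\mathbf e=\big(0,\dots,0,\tfrac1{m_{k-1}\ell_k}\big).$$

Summing the identity $u_{j+1}p_j-u_jp_{j-1}=\ell_{j+1}p_j^2+m_ju_j^2$ gives
$$u_kp_{k-1}=\|\mathbf Y(-1)\|^2+\sum_{j\le k}\ell_jp_{j-1}^2\ge\|\mathbf Y(-1)\|^2+u_k^2/y_k,$$
where the last step is Cauchy–Schwarz. Hence $0<\|(J+1)^{-1}\mathbf e\|^2\le\nu_k$.

Now let $k>a$ and $\mathbf y=(y_1,\dots,y_a,0,\dots,0)$, so that $\|\mathbf y\|^2=N$. Expand in an orthonormal eigenbasis of $J$, with eigenvalues $\lambda_i>0$. Away from these eigenvalues,
$$\frac{\langle\mathbf y,\mathbf Y(\lambda)\rangle}{Y_k(\lambda)}=\langle\mathbf y,(J-\lambda)^{-1}\mathbf e\rangle=\sum_i\frac{c_i}{\lambda_i-\lambda},$$
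and Cauchy–Schwarz gives
$$\sum_i\frac{|c_i|}{1+\lambda_i}\le\|\mathbf y\|\,\|(J+1)^{-1}\mathbf e\|\le\sqrt{N\nu_k}.$$
By Lemma 2(i), $\langle\mathbf y,\mathbf Y(\lambda)\rangle\ge N/2$ on $I$. Lemma 8 then shows that $|Y_k|\ge\frac1{102}\sqrt{N/\nu_k}$ on a subset of $I$ of measure at least $\frac14$. This proves the first bound.

For the second, append a step with $\ell_{T+1}=\ell$. Then $Y_{T+1}/\ell\to P_T$ as $\ell\to\infty$, while
$$\ell^2\nu_{T+1}=\frac{\ell^2(p_Ty_T-u_T)}{(u_T+\ell p_T)(y_T+\ell)}\le y_T.$$
Apply the first bound with $k=T+1$ and let $\ell\to\infty$. ∎

### B.2 Proof of Theorem 1

**Reductions.** Adding a small constant to every $h_k$ preserves monotonicity and changes $B,V$ continuously. It therefore suffices to treat $h_k>0$ and $B\le\frac32\delta$. Then $|P_T|\le\frac23$ on $[\mu,1]$, which has three consequences:

- $A\ge(1-P_T(1))^2\ge\frac19$, by Cauchy–Schwarz;
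- $T\gtrsim\sqrt\kappa$, by Lemma 7;
- $S_T\ge\kappa/3$, by Lemma 2(i) at $\lambda=\mu$.

All the claimed lower bounds are thus $O(\kappa)$. We may assume that $A\le\kappa$ and that $\kappa$ exceeds an absolute constant.

Take $a,N$ from Lemma 3. Lemma 2(i) gives $D_j(1)\ge s_j/2$ for $j\le a$. Together with $V\le\kappa$ and Lemma 2(ii), this yields
$$\sum_{j\le a}s_j^2\le4V,\qquad S_a\le\frac\kappa{16},\qquad p_a\le2(1+2\sqrt V).\tag{B.1}$$
Averaging $V(\lambda)$ over $I$ and applying Lemma 3 gives
$$V\gtrsim N\sum_{k=a+1}^T\frac{m_k^2}{\nu_k}.\tag{B.2}$$

Steps (1)–(4) concern (In). Put $g_k=\frac{1-\beta^k}{1-\beta}$, so that $y_k=\beta^{-k}g_k\ge k$ and $s_k=h_kg_k$. We have
$$\max\{1/k,\,1-\beta\}\le1/g_k\le1/k+1-\beta,$$
where the upper bound follows from $\beta^k\le1/(1+k(1-\beta))$.

**(1) A Riccati inequality.** Let
$$q_k=\beta^{-k}\nu_k=\frac{p_{k-1}}{G_k(-1)}-\frac1{g_k},$$
so that $q_1=0$ and $m_k^2/\nu_k=\beta^kh_k^2/q_k$ for $k\ge2$. With $x=q_k+h_k$ and $c=\beta+1/g_k\ge1$, recursion (3.1) gives
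$$q_{k+1}=\frac{\beta x}{c(c+x)}\le\frac x{1+x}.$$
Hence $q_{k+1}\le1$ and
$$q_{k+1}+q_{k+1}^2\le q_k+h_k.\tag{B.3}$$
Write $\Sigma_k=\sum_{a<j\le k}h_j$. Summing (B.3) gives $\sum_{a<j\le k}q_j^2\le2q_{a+1}+\Sigma_k$. Two applications of Cauchy–Schwarz give
$$\sum_{a<j\le k}\frac{h_j^2}{q_j}\ge\frac{\Sigma_k^2}{\sum_{a<j\le k}q_j}\ge\frac{\Sigma_k^2}{\sqrt{k(2q_{a+1}+\Sigma_k)}}.$$
By (B.2), for $a<k\le T$,
$$q_{a+1}\lesssim\Sigma_k\quad\Longrightarrow\quad V\gtrsim N\beta^k\Sigma_k^{3/2}/\sqrt k.\tag{B.4}$$

We also have
$$q_{a+1}\lesssim V+1-\beta.\tag{B.5}$$
This is immediate if $V\ge1$. If $V<1$, then (B.1) gives $q_{a+1}\le p_a/g_{a+1}\le6(1/a+1-\beta)$, and it also gives $\frac14\le S_a^2\le4aV$.

**(2) Using the bias target.** Let $b$ be the first index with $S_b\ge\kappa/8$. By (B.1), $b>a$.

Apply Lemma 3 with $m_j$ replaced by $2\mu m_j$. This replaces $P_T(\lambda)$ by $P_T(2\mu\lambda)$, whose square is at most $B$ on $I$. The new threshold index $a'$ is the first with $S_{a'}\ge\kappa/4$. The new value of $N$ is at least $2\mu y_b\sum_{j=b}^{a'}s_j\ge y_b/4$. Therefore
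$$\delta\gtrsim\frac{y_b}{y_T}=\beta^{T-b}\frac{g_b}{g_T},\qquad\text{so}\qquad\kappa^{3/2}\beta^b\gtrsim X\frac{g_b}{g_T}.$$
Moreover $\Sigma_b\ge(S_b-S_a)/g_b\ge\kappa/(16g_b)$. Since $V\le\kappa/T$, (B.5) gives $q_{a+1}\lesssim\Sigma_b$. Thus (B.4) applies at $k=b$, and
$$V\gtrsim\frac{NX}{g_T\sqrt{g_bT}}\ge\frac{NX}{g_T^{1/2}\,T^{3/2}}.\tag{B.6}$$

**(3) Part (a).** We have $N\ge\sum_{j\le a}js_j\ge\frac12$. By (B.1) and Cauchy–Schwarz, the indices $j\le1/(64V)$ contribute at most $\frac14$ to $S_a\ge\frac12$. Hence
$$N\gtrsim\max\{1,1/V\}.$$
Substituting into (B.6) and using $g_T\le T$ gives $A\gtrsim X/T$ and $A^2\gtrsim X$.

**(4) Part (b).** Now $h_k$ is nondecreasing. We claim that $N^2V\gtrsim g_T$. Given the claim, (B.6) becomes $A^{3/2}\gtrsim X$, as required.

*Case 1: $a>g_T/2$.* The $s_j$ are nondecreasing, so $N\ge\sum_{j\le a}js_j\ge aS_a/2\gtrsim g_T$. Since $NV\gtrsim1$, the claim follows.

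*Case 2: $a\le g_T/2$.* For $j\le a$ we have $s_j\le jh_a$. The indices $j\le1/(2\sqrt{h_a})$ therefore contribute at most $\frac14$ to $S_a$, so $N\gtrsim h_a^{-1/2}$.

Take $k=\lfloor g_T\rfloor$. Then $2a\le k\le\min\{T,1/(1-\beta)\}$, which implies $\beta^k\ge\frac14$. By (B.3), $q_{a+1}\le ah_a\le kh_a/2\le\Sigma_k$. So (B.4) gives
$$V\gtrsim Nkh_a^{3/2}\gtrsim g_T/N^2.$$

**(5) Part (c).** For (Out), $m_k=\beta^k$ and $p_k-p_{k-1}=m_ku_k$. Thus
$$\frac{m_k^2}{\nu_k}\ge m_k\Big(\frac{p_k}{p_{k-1}}-1\Big)\ge\beta^T\ln\frac{p_k}{p_{k-1}},\qquad N=\sum_{j\le a}\frac{s_j^2}{m_j}\ge\frac1{4T}.$$
By (B.2), $A\gtrsim\beta^T\ln(p_T/p_a)$.

By Lemma 2(ii), $p_T$ is the sum of the absolute values of the coefficients of $P_T$. Truncating $P_T$ at degree $\lceil\log_2(6p_T)\rceil$ therefore changes it by at most $\frac16$ on $[0,\frac12]$. The truncation equals $1$ at $0$ and is bounded by $\frac56$ on $[\mu,\frac12]$. Lemma 7 gives $\ln p_T\gtrsim\sqrt\kappa$. Since $\ln p_a\lesssim\ln\kappa$ by (B.1), part (c) follows. ∎

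## Appendix C. Proof for Section 3.3: Acceleration with Optimal Cooldowns

Fix $\lambda\in[\mu,1]$ and one of the schedules in Theorem 2. We follow (3.1) through three phases: before it oscillates, while it oscillates during the cooldown, and at the constant learning rate. In each phase we track
$$E_k=P_k^2+\frac{D_k^2}{\lambda h_k}.$$

All three schedules have $2\varepsilon/3\le r<2$ and $k_0\le1/\varepsilon\le K$. The sequence $h_k$ is log-convex on $[1,K]$, and $h_K\le2$. If $k_0=0$, then $h_1\le h_K$. Otherwise
$$h_1\le e^r(h_*+h_*k_0)\le2^{2/3}\big(2e^{-4/3}+\tfrac12\big)<2.$$
Thus $h_k\le2$ for all $k$.

For $k\le K$, put $\omega_k^2=\lambda h_k/\sqrt\beta<3$. Then
$$\omega_k^2=\alpha^2e^{rk}(1+k_0/k),\qquad\text{where }\alpha^2\lesssim h_*.$$
We use this formula to define $\omega_k$ for all real $k\ge1$. Let $\gamma_k=r+1/k$ and $\phi_k=\omega_k/\gamma_k$. Differentiation gives
$$2(\ln\phi_k)'=r+\frac1k+\frac1{k+k_0}-\frac{2r}{1+rk}\in\Big[\frac{\gamma_k}2,\,2\gamma_k\Big].$$
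So $\phi$ is increasing, and both $\phi$ and $\gamma$ change by bounded factors on unit intervals. Comparing sums with integrals gives
$$\sum_{j\le k}\gamma_j\phi_j^2\lesssim\phi_k^2,\qquad\sum_{j\ge k}\frac{\gamma_j}{\phi_j}\lesssim\frac1{\phi_k}.\tag{C.1}$$
In this appendix, $a$ denotes the first index in $[1,K]$ with $\phi_a\ge1$, or $K$ if there is none. Since $\phi_1<\sqrt3$, we always have $\phi_a\lesssim1$.

### C.1 The Three Phases

**Lemma 4.** *$E_a\lesssim1$ and $\sum_{k\le a}D_k^2\lesssim\gamma_a$.*

*Proof.* For (In), $s_k=h_kg_k$ and $r\asymp\varepsilon$. For (Out), $s_k=\sum_{j\le k}\beta^{k-j}h_j\le h_k\sum_{i<k}e^{-ri}$. In both cases
$$\lambda s_k\lesssim\lambda h_k/\gamma_k\le\gamma_k\phi_k^2.$$
By (C.1), $\lambda S_a\lesssim1$. Lemma 2(ii) then gives $|P_k|\lesssim1$ and $|D_k|\lesssim\gamma_k\phi_k^2$ for $k\le a$. Hence $E_a\lesssim1+\phi_a^2\lesssim1$.

Finally, $\gamma_k\phi_k^2=\alpha^2e^{rk}(k+k_0)/(1+rk)$ is increasing in $k$. So (C.1) gives $\sum_{k\le a}D_k^2\lesssim\gamma_a\phi_a^4\lesssim\gamma_a$. ∎

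**Lemma 5.** *If $\phi_a\ge1$, then for $a\le k\le K$,*
$$E_k\lesssim\beta^{k-a}\,\frac{\omega_k}{\omega_a}\ \text{ for (In)},\qquad E_k\lesssim\beta^{k-a}\,\frac{\omega_a}{\omega_k}\ \text{ for (Out)}.$$

*Proof.* Let $F_k=G_k$ for (In) and $F_k=P_{k-1}$ for (Out). In both cases $F_{k+1}=(1+\beta-\lambda h_k)F_k-\beta F_{k-1}$ for $2\le k\le K$. Thus $Z_k=\beta^{-k/2}F_k$ satisfies
$$Z_{k+1}+Z_{k-1}=(2+\chi-\omega_k^2)Z_k,\qquad\chi=(1-\sqrt\beta)^2/\sqrt\beta\lesssim\varepsilon^2.$$
Set $\rho_k=\omega_k^{-1/2}$, $U_k=Z_k/\rho_k$ and $W_k=\rho_kZ_{k+1}-\rho_{k+1}Z_k$. Direct substitution gives
$$U_k=U_{k-1}+\sqrt{\omega_{k-1}\omega_k}\,W_{k-1},\qquad W_k=W_{k-1}-(\omega_k+e_k)U_k,$$
where $e_k=\rho_k(\rho_{k+1}-2\rho_k+\rho_{k-1})-\chi\rho_k^2$. Since $|(\ln\rho)'|\lesssim\gamma$ and $|(\ln\rho)''|\lesssim\gamma^2$, we have $|e_k|\lesssim\gamma_k^2/\omega_k=\gamma_k/\phi_k$.

For $|\theta|\le\sqrt3$, the form $Q_\theta(U,W)=U^2+W^2+\theta UW$ is comparable to $U^2+W^2$. It obeys the identities
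$$Q_{-\theta}(U+\theta W,W)=Q_\theta(U,W),\qquad Q_\theta(U,W-\theta U)=Q_{-\theta}(U,W).$$
Use the first with $\theta=\sqrt{\omega_{k-1}\omega_k}$ and the second with $\theta=\omega_k$. Changing the subscript from $\theta$ to $\theta'$ costs a factor $1+O(|\theta-\theta'|)$, and the term $e_kU_k$ costs a factor $e^{O(|e_k|)}$. Therefore
$$Q_{\omega_k}(U_k,W_k)\le e^{O(|\omega_k-\omega_{k-1}|+|e_k|)}\,Q_{\omega_{k-1}}(U_{k-1},W_{k-1}).$$
On $[1,K]$ the sequence $\omega_k$ is convex and bounded, so its total variation is $O(1)$. By (C.1), $\sum_{k>a}|e_k|\lesssim1$. We conclude that $U_k^2+W_k^2\lesssim U_a^2+W_a^2$.

It remains to translate this back. For $k\ge a$ we have $\varepsilon\lesssim\gamma_k\le\omega_k$ and $|\rho_{k+1}-\rho_k|\lesssim\gamma_k\rho_k$. So, for $c\in\{\beta,1\}$,
$$W_k=\rho_k\beta^{-(k+1)/2}(F_{k+1}-cF_k)+O(1)\,U_k.$$
It follows that
$$U_k^2+W_k^2\asymp\beta^{-k}\omega_k^{-1}\big[\omega_k^2F_k^2+(F_{k+1}-cF_k)^2\big].$$
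For (In), take $c=\beta$, so the bracket is $\omega_k^2G_k^2+P_k^2\asymp E_k$. For (Out), take $c=1$, so the bracket is $\omega_k^2(P_k+D_k)^2+D_k^2\asymp\omega_k^2E_k$. The bound $E_a\lesssim1$ finishes the proof. ∎

**Lemma 6.** *Let $x=\lambda\bar\eta\in(0,2]$. Then $\sum_{k>K}D_k^2\lesssim xE_K/\varepsilon$. Moreover $P_T^2\lesssim\beta^{T_0}E_K$ if $x\ge2(1-\sqrt\beta)^2$, and $P_T^2\lesssim e^{-xT_0/(2\varepsilon)}E_K$ otherwise.*

*Proof.* For $k\ge K$, both forms satisfy $D_{k+1}=\beta D_k+xP_k$.

*Case 1: $x\ge2(1-\sqrt\beta)^2$.* The form $\Phi_k=xP_k^2+(x-1+\beta)P_kD_k+\beta D_k^2$ satisfies $\Phi_{k+1}=\beta\Phi_k$. Since $x\le2$ and $\beta\ge\frac12$,
$$4x\beta-(x-1+\beta)^2=\big(x-(1-\sqrt\beta)^2\big)\big((1+\sqrt\beta)^2-x\big)\gtrsim x.$$
Hence $\Phi_k\asymp xE_k$ and $E_k\asymp\beta^{k-K}E_K$, which gives both claims.

*Case 2: $x<2(1-\sqrt\beta)^2$.* Here $x\le\varepsilon^2/2$. Let $z_1,z_2$ be the roots of $z^2-(1+\beta-x)z+\beta$, with $|z_2|\le|z_1|$. They satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=x$. Either they are conjugate, or both lie in $(\beta,1)$. In both situations,
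$$|z_2|\le e^{-\varepsilon/2},\qquad|1-z_2|\le\varepsilon,\qquad|z_1|\le\zeta:=e^{-x/(4\varepsilon)}.$$
The recursion factors as
$$P_{k+1}-z_2P_k=z_1^{k+1-K}\big((1-z_2)P_K-z_2D_K\big),$$
and the right side is $O(\varepsilon\zeta^{k-K}\sqrt{E_K})$. Since $|z_2|/\zeta\le e^{-3\varepsilon/8}$, summing a geometric series gives $|P_k|\lesssim\zeta^{k-K}\sqrt{E_K}$. Young's convolution inequality, applied to $D_{k+1}=\beta D_k+xP_k$, now gives
$$\sum_{k>K}D_k^2\lesssim\frac{D_K^2}\varepsilon+\frac{x^2}{\varepsilon^2}\sum_{k\ge K}P_k^2\lesssim\frac{xE_K}\varepsilon.\qquad∎$$

### C.2 Proof of Theorem 2

**(1) Bounding the bias.** Lemmas 4 and 5 give $E_K\lesssim1$, because $\beta^k\omega_k$ decreases for (In) and $\beta^k/\omega_k$ decreases for (Out).

If $\beta\ge\beta_\kappa$, then $x\ge2(1-\sqrt\beta)^2$ for every $\lambda\ge\mu$, and Lemma 6 gives $B\lesssim\beta^{T_0}$. Otherwise $x\ge2/\kappa$ and $\varepsilon>2/\sqrt\kappa$. Both cases of Lemma 6 then give $B\lesssim e^{-T_0/(\kappa\varepsilon)}$.

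**(2) Bounding the variance.** If $\phi_K<1$, then $x\le\gamma_K^2\lesssim r^2$, and Lemmas 4 and 6 give $V(\lambda)\lesssim Kr^2$. Otherwise $\omega_a\asymp\gamma_a$, and the same lemmas give
$$V(\lambda)\lesssim\gamma_a+\sum_{k=a}^K\omega_k^2E_k+K\omega_K^2E_K.\tag{C.2}$$

*Form (In).* Since $r=2\varepsilon/3$, Lemma 5 gives
$$\omega_k^2E_k\lesssim\omega_a^2\left(\frac{1+k_0/k}{1+k_0/a}\right)^{3/2}\lesssim\omega_a^2\Big[(a/k)^{3/2}+(1+k_0/a)^{-3/2}\Big].$$
By (C.2),
$$V(\lambda)\lesssim\gamma_a+\gamma_a^2\big[a+K(1+k_0/a)^{-3/2}\big].$$
If $a\ge1/\varepsilon$, this is $O(K\varepsilon^2)$. If $a<1/\varepsilon$, then $\gamma_a\asymp1/a$, and $\phi_a\asymp1$ reads $\alpha^2a(a+k_0)\asymp1$. Consequently
$$1/a\asymp\alpha(1+\alpha k_0),\qquad1+k_0/a\asymp(1+\alpha k_0)^2.$$
In this case $V(\lambda)\lesssim\alpha+\alpha^2k_0+K\alpha^2/(1+\alpha k_0)$. Each term increases with $\alpha$, and $\alpha\lesssim\sqrt{h_*}$. Hence
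$$V\lesssim K\varepsilon^2+\sqrt{h_*}+h_*k_0+\frac{Kh_*}{1+k_0\sqrt{h_*}}.$$
Also $\bar\eta\le\kappa\varepsilon^2$, so $h_*\le\varepsilon^2X_K^{2/3}$.

For $k_0=0$ we obtain $V\lesssim K(\varepsilon^2+h_*)$. This proves (b), and it proves (a) when $h_*<\varepsilon^2$. When $h_*\ge\varepsilon^2$, the choice of $k_0$ in (a) gives
$$\sqrt{h_*}+h_*k_0\le2h_*^{3/4}\varepsilon^{-1/2}\le2\varepsilon X_K^{1/2},\qquad\frac{K\sqrt{h_*}}{k_0}\le K\varepsilon^2\big(X_K^{1/2}+2\varepsilon X_K\big).$$
Since $K\varepsilon\ge2$, this completes (a).

*Form (Out).* Here $e^{-rK}\le1/\kappa$, so $h_*\le\varepsilon^2\le r^2$. If $a\le1/r$, then $1\le\phi_a\le a\omega_a\lesssim ar$. Thus $a\gtrsim1/r$ in every case, and $\omega_a\asymp\gamma_a\asymp r$. Lemma 5 gives
$$\omega_k^2E_k\lesssim r^2e^{(r/2-\varepsilon)K}=r^2\max\{1,\sqrt\kappa\,\beta^K\}.$$
Substituting into (C.2) proves (c). ∎

### C.3 Proofs of the Corollaries

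*Proof of Corollary 3.* Here $\varepsilon=2/\sqrt\kappa+O(1/\kappa)$. Hence $\beta^T\asymp\delta\kappa^{-2\tau}$ and $X\asymp\kappa^{3/2-2\tau}$ for large $\kappa$, and Theorem 1 gives the lower bounds.

For the upper bounds, take $T_0=\lceil\varepsilon^{-1}\ln(C_0/\delta)\rceil$, where $C_0\ge1$ is the constant in the bias bound of Theorem 2. Then $B\le\delta$, $K=\tau\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$ and $\beta^K\asymp\kappa^{-2\tau}$. The factors $TK\varepsilon^2$ and $TKr^2$ are polylogarithmic in $\kappa$, so Theorem 2 gives the same exponents. ∎

*Proof of Corollary 4.* Let $\Lambda=\ln(\kappa/\delta)$ and $\theta=\min\{1-\sqrt\beta,\frac12\}$. We first show that $B\le\delta$ implies
$$\theta\le4/\sqrt\kappa\qquad\text{or}\qquad T\gtrsim\kappa\theta\ln(1/\delta).\tag{C.3}$$
Suppose $\theta>4/\sqrt\kappa$ and set $\lambda=\mu$. If $0\le G_k\le P_{k-1}/\theta$, which holds for $k=1$, then
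$$P_k\ge\Big(1-\frac4{\kappa\theta}\Big)P_{k-1}\ge(1-\theta)P_{k-1},\qquad0\le G_{k+1}\le(1-\theta)^2G_k+P_k\le\frac{P_k}\theta.$$
By induction, $\delta\ge(1-4/(\kappa\theta))^{2T}$. This proves (C.3).

(a) Theorem 1(a) and $A\le\sqrt\kappa$ give $X\lesssim\kappa$. For large $\kappa$ this forces $\beta^T\le\delta\kappa^{-1/3}$, so $\varepsilon T\ge\Lambda/3$. There are three cases.

- If $\theta\le4/\sqrt\kappa$, then $\varepsilon\lesssim1/\sqrt\kappa$ and $T\gtrsim\sqrt\kappa\,\Lambda\ge T_*$.
- If $\theta=\frac12$, then (C.3) gives $T\gtrsim\kappa\ln(1/\delta)\gtrsim T_*$.
- Otherwise $\theta\asymp\varepsilon$, and (C.3) gives $T^2\gtrsim\kappa\,\varepsilon T\ln(1/\delta)\gtrsim T_*^2$.

(b) Take $\varepsilon=3\Lambda/T_*$, so that $\frac12\le\beta<\beta_\kappa$. Use Theorem 2(b) with $T_0=\lceil\kappa\varepsilon\ln(C_0/\delta)\rceil$ and $K=\lceil2\varepsilon^{-1}\ln\kappa\rceil$. Then $B\le\delta$, $T\lesssim T_*$ and $X_K\le1$. Hence $A\lesssim(\varepsilon T)^2\lesssim\Lambda^2$.

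(c) By (C.3), $\theta=O_C(1/\sqrt\kappa)$. Once $\kappa$ is large in terms of $C$, it follows that $\beta^T=\Omega_C(1)$, and Theorem 1(a) gives $A\gtrsim X/T=\Omega_C(\kappa)$. For the remaining $\kappa$, the bound $A\gtrsim1$ suffices. ∎

## Appendix D. Preliminary: Useful Lemmas

**Lemma 7.** *Let $0<2x\le y$. If a polynomial $p$ of degree at most $n$ has $p(0)=1$ and $|p|\le\frac56$ on $[x,y]$, then $n\gtrsim\sqrt{y/x}$.*

*Proof.* The classical extremal property of Chebyshev polynomials gives $\max_{[x,y]}|p|\ge\big(\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x}\big)^n$. Take logarithms. ∎

**Lemma 8.** *Let $\lambda_i>0$ and $c_i\in\mathbb R$ be finitely many numbers, and let $\Gamma=\sum_i|c_i|/(1+\lambda_i)$. Then $\big|\sum_ic_i/(\lambda_i-\lambda)\big|\le51\,\Gamma$ on a subset of $[\frac12,1]$ of measure at least $\frac14$.*

*Proof.* Boole's identity (Boole, 1857) states that, for positive $c_i$ and $t>0$, the set
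$$\Big\{\lambda\in\mathbb R:\Big|\sum_i\frac{c_i}{\lambda_i-\lambda}\Big|>t\Big\}$$
has measure $2\sum_ic_i/t$.

The poles $\lambda_i\ge2$ contribute at most $3\Gamma$ on $[\frac12,1]$. The other poles satisfy $\sum|c_i|\le3\Gamma$. Split them into two groups by the sign of $c_i$. By Boole's identity, each group contributes at most $16$ times its total mass, outside a set of measure $\frac18$. Outside both exceptional sets, the sum is at most $3\Gamma+48\Gamma$ in absolute value. ∎
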